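\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\USW}{\mathrm{USW}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\boldsymbol{p}}

\title{Rounding Envy-Free Allocations with and without Subsidy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of turning a given envy-free fractional allocation into a fair allocation of indivisible items, for $n$ agents with additive valuations and item values at most one in absolute value. We determine the worst-case cost up to polylogarithmic factors. It is quadratic in $n$, it does not depend on the number of items, and for goods it can be paid either in money or in value.
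First, every envy-free fractional allocation can be rounded so that each agent's value for each bundle changes by $O(\sqrt{n\log n})$ and, after the bundles are reassigned, a total subsidy of $O(n^2\log n)$ restores exact envy-freeness.
Second, if the items are goods worth at least $T$ in total to each agent, we obtain an EF1 allocation, or an envy-free one with at most two dollars per agent, in which every agent keeps a $1-O(n^2\log^{5/2}n/T)$ fraction of her fractional value.
We prove corresponding lower bounds of $\Omega(n^2)$ and, for large $T$, $\Omega(n^2/T)$.
Finally, our algorithms run in randomized polynomial time. They give near-optimal welfare subject to EF1 when goods are small, and exact envy-freeness with approximate equitability at nearly the smallest subsidy of the divisible problem.
\end{abstract}

\section{Introduction}

Fair division asks how to distribute items among agents who value them differently. Two standard criteria are \textit{envy-freeness} (EF), under which nobody prefers another agent's share, and \textit{equitability} (EQ), under which everybody obtains the same utility. For divisible items and additive valuations, both criteria are linear constraints. The most efficient fair allocation can then be found by linear or convex programming.

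For indivisible items, neither criterion can be guaranteed, as two heirs and one house already show. One remedy is to ask only for envy-freeness up to one good (EF1) \cite{lipton,budish}. Another is to add money, called a \textit{subsidy} \cite{halpern}. If no item is worth more than one dollar, then one dollar per agent eliminates envy \cite{brustle}. These results produce some fair allocation, but they do not let the designer choose which one.

Wang and Wei \cite{wangwei} ask what else can be achieved with a bounded subsidy, in particular equitability and efficiency. For $n$ agents and $m$ goods, they show that achieving EF and EQ with the same payments may cost $(n-1)m$ and may force the Nash welfare to zero. Their examples remain just as bad when the goods are divisible, so these losses come from the valuations. This leaves the question of how much is lost because the items cannot be split. We address it for all objectives at once, by starting from an arbitrary envy-free fractional allocation.
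\begin{quote}
\textit{Can every envy-free fractional allocation be approximated by an integral allocation that is EF1, or exactly EF with a small subsidy? How much money or welfare does this cost?}
\end{quote}

\subsection{Our Contribution}

We consider additive valuations with item values at most one in absolute value. For goods, $T$ denotes the smallest total value of an agent. All algorithms run in expected polynomial time. Table~\ref{tab:results} summarizes the main results.

\begin{table}[tb]
\centering\small
\begin{tabular}{c|c|c|c|c}
\toprule
Items & Property & Cost & Lower Bound & Upper Bound\\
\midrule
Mixed & EF, values preserved & Total subsidy & $\Omega(n^2)$ & $O(n^2\log n)$ (Thm \ref{thm:money})\\
Goods & EF, two dollars each & Relative loss & $\Omega(n^2/T)$ & $O(n^2\log^{5/2}n/T)$ (Thm \ref{thm:goods})\\
Goods & EF1, no subsidy & Relative loss & $\Omega(n^2/T)$ & $O(n^2\log^{5/2}n/T)$ (Thm \ref{thm:goods})\\
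\bottomrule
\end{tabular}
\caption{The worst-case cost of rounding an EF fractional allocation. The lower bounds (Theorem~\ref{thm:lower}) hold for large $n$ and large $T$. In the first row, the upper bound preserves values within $O(\sqrt{n\log n})$, and the lower bound applies whenever they are preserved within $o(n)$.}
\label{tab:results}
\end{table}

The first part bounds the cost in money.
\begin{itemize}
\item There is an EF fractional allocation of goods, with normalized valuations, against which every integral outcome with envy at most one has welfare loss plus subsidy $\Omega(n^2)$ (Theorem~\ref{thm:lower}).
\item Every EF fractional outcome, for goods, chores or mixed items, can be rounded within its support so that all values change by $O(\sqrt{n\log n})$. A reassignment of the bundles is then exactly EF with $O(n\log n)$ additional dollars per bundle (Theorem~\ref{thm:money}).
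\item Hence, if $S^*$ is the least subsidy achieving EF and EQ in the divisible version of an instance, then $S^*+O(n^2\log n)$ achieves exact EF with utilities that differ by $O(n\log n)$ (Corollary~\ref{cor:efeq}).
\end{itemize}
The second part shows that, for goods, a small part of the goods can replace the money.
\begin{itemize}
\item Every EF fractional allocation can be turned into an EF1 allocation, or into an EF outcome with at most two dollars per agent, in which each agent loses at most an $O(n^2\log^{5/2}n/T)$ fraction of her value (Theorem~\ref{thm:goods}).
\item If no good exceeds a $\delta$ fraction of any agent's total value, the maximum utilitarian welfare of an EF1 allocation can be approximated within $1-O(\delta n^2\log^{5/2}n)$ (Corollary~\ref{cor:ef1}).
\item When $T$ is large, two dollars per agent give exact EF together with nearly maximum Nash welfare. For normalized valuations, they can instead give each agent nearly her value in the best EF and EQ fractional allocation (Corollary~\ref{cor:two}).
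\end{itemize}

The main difficulty is that rounding errors accumulate. Errors of order $\sqrt n$ in some values are unavoidable \cite{meka}, and compensating one agent can make a second agent envious, then a third, along a chain of length $n$. This suggests a cost of $n^{3/2}$ per agent. We avoid it by allowing a different error $r_{ij}$ for each agent $i$ and bundle $j$. A convex program chooses these errors so that the matrix $(r_{ij}^{-2})$ is, after scaling, almost doubly stochastic. Its column sums are what Banaszczyk's vector balancing theorem needs to carry out the rounding. Its row and column sums together prevent the errors from accumulating.

\subsection{Related Work}

Halpern and Shah \cite{halpern} introduce the subsidy model used here. One dollar per agent suffices for additive goods \cite{brustle} and for additive mixed items \cite{lu}. For monotone valuations, recent work reduces the subsidy per agent to $O(\sqrt{n\log n})$ \cite{subquadratic} and then to $O(\log n)$ \cite{logarithmic}. In these results the algorithm is free to choose the allocation. If the bundles are given and the envy is at most $b$, a reassignment needs $O(nb)$ per agent \cite{brustle,narayan,kawase}. Combined with a uniform discrepancy bound, in the manner of \cite{groups}, this gives a total subsidy of $O(n^{5/2}\sqrt{\log n})$ for our first problem. We know of no better earlier bound, and of no earlier method that rounds an arbitrary EF fractional allocation to an EF1 allocation with vanishing loss.

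For particular targets more is known. Barman and Krishnamurthy \cite{proximity} round market equilibria to allocations that are envy-free after adding one good and removing another. Integral maximum Nash welfare allocations are EF1 \cite{nash}. Narayan, Suzuki and Vetta \cite{narayan} obtain EF with transfers and a constant fraction of the Nash welfare. Bu et al.\ \cite{bu} show that the best utilitarian welfare of an EF1 allocation is NP-hard to approximate within a factor growing with $n$. For fixed $n$, they overcome this by relaxing EF1. We keep EF1 exact and assume small goods instead.

For the combination of EF and EQ, Aziz \cite{aziz} studies monetary transfers and proves that the minimum payment has no multiplicative approximation unless $\mathrm P=\mathrm{NP}$. Wang and Wei \cite{wangwei} give worst-case subsidy bounds. Hosseini et al.\ \cite{hosseini} show that the up-to-one-item relaxations of the two notions can be incompatible even for normalized valuations.

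Several ingredients of our proofs come from earlier work. The inverse barrier in Lemma~\ref{lem:buffer} is familiar from sparsification and discrepancy \cite{bss,pesenti}. Dupr\'e la Tour and Igarashi \cite{queries} obtain EF1 by adding a small set of goods to a consensus division. Our procedure with money is a variant of the Hungarian method \cite{kuhn}, and its exchange of one dollar for one good along a chain of indifferent agents appears in \cite{logarithmic}. Our procedure without money lets agents claim unallocated bundles, as in \cite{charity}.

\section{Preliminaries}

Let $N=[n]$, with $n\ge2$, be the set of agents, and let $M$ be a set of $m$ items. Each agent $i$ has an additive valuation $v_i$ with $|v_i(e)|\le1$ for all $e\in M$. The items are \textit{goods} if all values are nonnegative. In that case we write $T=\min_i v_i(M)$ and assume $T>0$. The valuations are \textit{normalized} if $v_i(M)=T$ for every $i$. For computational statements, all inputs are rational.

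A \textit{fractional allocation} $\bx=(x_1,\dots,x_n)$ consists of vectors $x_j\in[0,1]^M$ with $\sum_j x_j(e)=1$ for every $e$. We write $v_i(x_j)=\sum_e v_i(e)x_j(e)$. An \textit{allocation} $\bA=(A_1,\dots,A_n)$ is a partition of $M$, viewed as a special fractional allocation. A (fractional) \textit{outcome} is a (fractional) allocation together with payments $\bp\in\mathbb R_{\ge0}^n$. Its \textit{subsidy} is $\sum_i p_i$, and the \textit{utility} of agent $i$ is $v_i(x_i)+p_i$. Payments that are not mentioned are zero.

\subsection{Fairness and Efficiency Notions}

\begin{definition}[Envy-freeness and Equitability]
The envy of $(\bx,\bp)$ is $\max_{i,j}\,(v_i(x_j)+p_j-v_i(x_i)-p_i)$. The outcome is EF if its envy is zero, and EQ if all agents have the same utility.
\end{definition}

\begin{definition}[Envy-freeness up to One Good]
An allocation $\bA$ of goods is EF1 if, for all $i,j$ with $A_j\ne\emptyset$, some $e\in A_j$ satisfies $v_i(A_i)\ge v_i(A_j\setminus\{e\})$.
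\end{definition}

\begin{definition}[Welfare]
The utilitarian welfare of $\bx$ is $\USW(\bx)=\sum_i v_i(x_i)$. For goods, its Nash welfare is $(\prod_i v_i(x_i))^{1/n}$. Payments are not counted.
\end{definition}

An EF1 allocation has envy at most one. It remains EF1 when each valuation is multiplied by its own positive constant.

\subsection{Allocation and Rounding Tools}

We use the following known results.

\begin{lemma}[\cite{lipton,brustle}]\label{lem:known}
For goods, the following can be done in polynomial time.
\begin{enumerate}
\item[(1)] An EF1 allocation of a subset of $M$ can be extended to an EF1 allocation of $M$ by adding goods to bundles and permuting bundles, without lowering any agent's value for her own bundle.
\item[(2)] Any set of goods can be allocated so that the outcome is EF with payments at most one.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{banaszczyk,gswalk}]\label{lem:bana}
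For any vectors $y_1,\dots,y_k\in\mathbb R^D$ of Euclidean norm at most one, there are signs such that $\|\sum_s\pm y_s\|_\infty=O(\sqrt{\ln 2D})$. They can be found in expected polynomial time.
\end{lemma}

The bit-by-bit argument of Lov\'asz, Spencer and Vesztergombi \cite{lsv} extends this to items that choose among several slots.

\begin{lemma}\label{lem:round}
Suppose that each item $e$ has a probability vector $(z_{es})_s$ over a finite set of slots, and vectors $y_{es}\in\mathbb R^D$ with $\|y_{es}\|_2\le R$. In expected polynomial time, one can choose slots $s(e)$ with $z_{e,s(e)}>0$ such that
\[
\Big\|\sum_e y_{e,s(e)}-\sum_{e,s}z_{es}y_{es}\Big\|_\infty=O\big(R\sqrt{\ln 2D}\big).
\]
\end{lemma}

\begin{proof}
Replace each $z_e$ by a probability vector at $\ell_1$-distance at most $1/m$, supported within the support of $z_e$, whose entries are multiples of $2^{-b}$. A value of $b$ logarithmic in the input size suffices, and the error is at most $R$.

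For $k=b,\dots,1$, suppose that all entries are multiples of $2^{-k}$. The entries of $z_e$ sum to one, so an even number of them are odd multiples. Pair these entries. Each pair $(s,s')$ gives a vector $y_{es}-y_{es'}$ of norm at most $2R$. Apply Lemma~\ref{lem:bana} to the vectors of all items together, and move mass $2^{-k}$ within each pair in the direction given by its sign. All entries become nonnegative multiples of $2^{-k+1}$, and zero entries stay zero. The error of this round is $O(2^{-k}R\sqrt{\ln2D})$. Summing over $k$ proves the lemma.
\end{proof}

\section{Bounding Subsidy for Rounded Allocations}

We first show that rounding can cost $\Omega(n^2)$, whether it is paid in money or in welfare. We then show that nearly this amount of money always suffices.

\subsection{A Quadratic Lower Bound}

The instance arranges the agents in $\Theta(n)$ layers. With divisible goods, each layer is content with 12 units less than the previous layer. With indivisible goods it accepts only 11 units less, and the difference accumulates over the layers.

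\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that, for every sufficiently large $n$, there are normalized goods instances with $n$ agents and arbitrarily large $T$ with the following property. Some EF fractional allocation $\bx$ has $\USW(\bx)\le3T$, and every outcome $(\bA,\bp)$ with envy at most one satisfies
\[
\USW(\bx)-\USW(\bA)+\sum_i p_i\ \ge\ cn^2 .
\]
\end{theorem}

\begin{proof}
Let $h=2^{16}$, $d=\lfloor n/(2h)\rfloor\ge12$ and $\varepsilon=1/d^2$. Let $\sigma\ge n^4$ be any integer. Each of the layers $1,\dots,d$ has $h$ agents, labelled by the subsets of $[16]$. Layer $0$ contains the other $n_0$ agents, so $n/2\le n_0\le3hd$.

\textbf{The instance.} We first define unscaled valuations $w_i$. For each agent in layer $k\ge0$ there are $\sigma-12k$ \textit{plain} goods of type $k$. An agent in layer $k$ values a plain good of type $l$ at $0$ if $l>k$, at $1$ if $l\in\{k-1,k\}$, and at $1-\varepsilon$ if $l\le k-2$.

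For each agent $j$ in a layer $k\ge1$ and each $s\in[16]$, there is a triple of \textit{special} goods, called the $s$th triple of $j$. Its values are as follows.
\begin{center}
\begin{tabular}{l|c}
\toprule
Agent & Values\\
\midrule
$j$ herself & $(1,\ 1/2,\ 0)$\\
in layer $k+1$, label containing $s$ & $(0,\ 1,\ 0)$\\
in layer $k+1$, label not containing $s$ & $(1/2,\ 0,\ 1/2)$\\
in layer $k+2$ or higher & $(1,\ 1,\ 1)$\\
any other agent & $(0,\ 0,\ 0)$\\
\bottomrule
\end{tabular}
\end{center}
There are at most $48n$ special goods. All agents of layer $k$ have the same total value $T_k$, and the part due to special goods is nondecreasing in $k$. Hence $T_0=n_0\sigma$, $T_d\le n\sigma+48n\le3T_0$, and
\[
T_{k+1}-T_k\ge h(\sigma-12d)-\varepsilon n_0\sigma\ge h\sigma/4 .
\]
Set $\rho_k=T_0/T_k$, and let $v_i=\rho_kw_i$ for $i$ in layer $k$. These valuations are normalized with $T=T_0$, and
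\begin{equation}\label{eq:rho}
\frac13\le\rho_k\le1,\qquad \rho_k-\rho_{k+1}\ge\frac{h\sigma}{36T_0}\ge\frac1{108d}.
\end{equation}

\textbf{The fractional allocation.} In $\bx$, each agent receives her own plain goods and the shares $(1,1/2,0)$ of each of her triples. The remaining shares of all special goods are split equally within layer $d$. There are at most $3T$ goods, so $\USW(\bx)\le3T$.

An agent of layer $0$ values her bundle at $\sigma$ and no bundle higher. Under $w_i$, an agent $i$ in layer $k\ge1$ values her bundle at least at $\sigma-12k+20$. She values a bundle of layer $k-1$ at most at $\sigma-12(k-1)+8$, which is the same number. A bundle of a lower layer is worth at most $(1-\varepsilon)\sigma+24$ to her, and one of a higher layer at most $48n$. Both numbers are below $\sigma-12d$. Another bundle of her own layer is worth 20 less than hers. Thus $\bx$ is EF.

\textbf{The welfare loss.} Fix $(\bA,\bp)$ with envy at most one, and let $P=\sum_ip_i$. If a plain good of type $l$ is held in layer $k$, define its \textit{displacement} to be $k-l$ if $k\ge l$, and $d$ otherwise. Let $D$ be the total displacement. By \eqref{eq:rho},
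\begin{equation}\label{eq:loss}
\USW(\bx)-\USW(\bA)\ge\frac{D}{108d}-48n .
\end{equation}
It therefore suffices to prove that $D/d+P=\Omega(d^2)$.

\textbf{The envy constraints.} For $j$ in layer $k\ge1$, put $U_j=w_j(A_j)+p_j/\rho_k$. For $i$ in layer $k'\ge1$, the envy bound gives
\[
U_i\ge w_i(A_j)+p_j/\rho_{k'}-3.
\]
Two agents in one layer disagree on at most $96h$ goods, so their values of $U$ differ by $O(1)$.

Now let $j$ be in layer $k$ with $1\le k<d$. Let $S$ be the set of all $s$ such that $A_j$ contains the second good of the $s$th triple of $j$. Let $i$ be the agent of layer $k+1$ labelled $S$. Each triple of $j$ contributes at most $1/2$ to $w_j(A_j)-w_i(A_j)$. Each plain good of type $k-1$ contributes $\varepsilon$, and no other good contributes a positive amount. Since $\rho_{k+1}\le\rho_k$, we get
\[
U_i\ge U_j-11-\varepsilon z_k,
\]
where $z_k$ is the number of goods of type $k-1$ held in layer $k$. Note that $\sum_kz_k\le D$.

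Let $E_k$ be the average of $U_j$ over layer $k$, minus $\sigma-12k$. Iterating the last inequality gives
\[
E_{k'}-E_k\ge k'-k-\varepsilon D-O(1)\qquad(1\le k<k'\le d).
\]
Sum over all such pairs, and put $\varphi_k=2k-d-1$ for $k\in[d]$. Then
\begin{equation}\label{eq:chain}
\sum_{k=1}^d\varphi_kE_k\ge\frac{d^3}6-\frac D2-O(d^2).
\end{equation}

\textbf{Counting goods.} Put $\varphi_0=0$. A plain good of type $l$, held by an agent of layer $k$ whose unscaled value for it is $w$, contributes $\varphi_kw-\varphi_l$ to $h\sum_k\varphi_kE_k$. This contribution is zero if $k=l$, and at most $d$ if $k<l$. It is at most $k$ if $k>l=0$, and at most $2(k-l)+\varepsilon d$ if $k>l\ge1$. In every case it is at most three times the displacement. A special good contributes at most $d$, and a dollar at most $3d$. Hence
\[
h\sum_{k=1}^d\varphi_kE_k\le3D+48nd+3dP.
\]
Together with \eqref{eq:chain} and $n=\Theta(d)$, this gives $D/d+P=\Omega(d^2)$ for large $n$. The theorem follows from \eqref{eq:loss}.
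\end{proof}

\subsection{Choosing the Permitted Errors}

We next decide how much rounding error to permit for each agent and bundle. We need an elementary fact about points on a line. From now on, $\Lambda=\lceil\sqrt{\ln2n}\,\rceil$.

\begin{lemma}\label{lem:cut}
Let $a,b\in\mathbb R^n$ and $g>0$. Every interval of length greater than $2ng$ contains a point $\lambda$ such that
\[
\sum_{i,j:\ a_i\le\lambda<b_j}\frac1{(b_j-a_i)^2}\le\frac{\Lambda^2}{g^2}.
\]
\end{lemma}

\begin{proof}
Assume $b_1\ge\dots\ge b_n$. Put $c_1=b_1$, $c_k=\min\{b_k,c_{k-1}-g\}$ and $I_k=[c_k-g,c_k]$. These intervals have disjoint interiors. Suppose that $\lambda$ lies in none of them. By induction on $k$, if $b_k>\lambda$, then $c_k>\lambda$ and hence $I_k\subseteq(\lambda,b_k]$. Therefore the $t$th nearest point $b_j$ above $\lambda$ is at distance at least $tg$.

Symmetrically, if $\lambda$ avoids $n$ further closed intervals of length $g$, then the $s$th nearest point $a_i\le\lambda$ is at distance at least $sg$. The given interval contains a point $\lambda$ avoiding all $2n$ intervals. For this point, the sum is at most
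\[
\frac1{g^2}\sum_{s,t=1}^n\frac1{(s+t)^2}\le\frac1{g^2}\sum_{k=2}^{2n}\frac1k\le\frac{\ln2n}{g^2}.\qedhere
\]
\end{proof}

In the next lemma, $V_{ij}$ stands for agent $i$'s value for bundle $j$, $t_j$ for a supplement to that bundle, and $u_i$ for a utility promised to agent $i$. We call the gap $r_{ij}$ a \textit{buffer}.

\begin{lemma}\label{lem:buffer}
Let $V$ be an $n\times n$ matrix with $V_{ij}\le V_{ii}$ for all $i,j$. Let $K$ be a positive integer and $L=5nK\Lambda$. In polynomial time, one can find $t\in[0,L]^n$ and $u\in\mathbb R^n$ such that the numbers $r_{ij}=u_i-V_{ij}-t_j$ are positive and satisfy the following.
\begin{enumerate}
\item[(a)] For every $j$, $\sum_i r_{ij}^{-2}\le2/K^2$.
\item[(b)] If $a,b\in\mathbb R^n$ satisfy $b_j-a_i\le2r_{ij}$ for all $i,j$, then some $\lambda\in(0,2L)$ satisfies
\[
|\{j:b_j>\lambda\}|\le|\{i:a_i>\lambda\}|.
\]
\end{enumerate}
\end{lemma}

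\begin{proof}
Minimize the convex function
\[
F(u,t)=\sum_iu_i-\sum_jt_j+K^2\sum_{i,j}\frac1{r_{ij}}
\]
over $t\in[0,L]^n$ and all $u$ for which every $r_{ij}$ is positive. The sublevel sets are compact, so a minimizer exists. At a minimizer, put $Q_{ij}=K^2/r_{ij}^2$ and $c_j=\sum_iQ_{ij}$.

Since $\partial F/\partial u_i=1-\sum_jQ_{ij}$, every row of $Q$ sums to one. Since $\partial F/\partial t_j=c_j-1$, we have $c_j=1$ if $0<t_j<L$, $c_j\ge1$ if $t_j=0$, and $c_j\le1$ if $t_j=L$. As $\sum_jc_j=n$, we may define
\[
\gamma=\sum_{j:\,t_j=L}(1-c_j)=\sum_{j:\,t_j=0}(c_j-1).
\]

We first show that $\gamma\le1/4$. Take $\lambda\in(0,L)$ and let $J=\{j:t_j>\lambda\}$. The rows indexed by $J$ have total mass $|J|$, while the columns indexed by $J$ have total mass $|J|-\gamma$. Moreover, $V_{ij}\le V_{ii}$ gives $r_{ij}\ge r_{ii}+t_i-t_j>t_i-t_j$. Thus
\[
\gamma\le\sum_{i\in J,\,j\notin J}Q_{ij}\le\sum_{i,j:\ t_j\le\lambda<t_i}\frac{K^2}{(t_i-t_j)^2}.
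\]
Lemma~\ref{lem:cut} with $g=2K\Lambda$ provides $\lambda\in(0,L)$ for which the last sum is at most $1/4$. In particular, $c_j\le5/4$ for all $j$, which proves (a).

For (b), choose $\lambda\in(0,2L)$ by Lemma~\ref{lem:cut} with $g=4K\Lambda$. Let $I=\{i:a_i>\lambda\}$ and $J=\{j:b_j>\lambda\}$. Then
\[
|J|-\gamma-|I|\le\sum_{i\notin I,\,j\in J}Q_{ij}\le\sum_{i,j:\ a_i\le\lambda<b_j}\frac{4K^2}{(b_j-a_i)^2}\le\frac14 .
\]
Hence $|J|-|I|<1$, as required.

Finally, these derivations of (a) and (b) remain valid at any feasible point whose matrix $Q$ is within $1/4$ of the optimal one in entrywise $\ell_1$-norm. Where $F\le\min F+1$, all $r_{ij}$ lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, with exponents polynomial in the input size. On this range, $1/r$ is strongly convex with modulus $2^{-\mathrm{poly}}$. It therefore suffices to minimize $F$ to within $2^{-\mathrm{poly}}$, which the ellipsoid method does in polynomial time.
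\end{proof}

We also want a uniform bound on the errors, so we put $\bar r_{ij}=\min\{r_{ij},K\sqrt n\}$. By (a),
\begin{equation}\label{eq:cap}
r_{ij}\ge K/\sqrt2\qquad\text{and}\qquad\sum_i\bar r_{ij}^{\,-2}\le3/K^2 .
\end{equation}

\subsection{A Nearly Matching Upper Bound}

The algorithm computes the buffers, rounds the allocation using at most half of each buffer, and assigns the bundles by a maximum-weight matching.

\begin{theorem}\label{thm:money}
Let $(\bx,\bp)$ be an EF fractional outcome for additive valuations with item values in $[-1,1]$. In expected polynomial time, one can find a partition $B_1,\dots,B_n$ of $M$ and payments $p'_j$ such that:
\begin{enumerate}
\item[(1)] $x_j(e)>0$ for all $e\in B_j$, and $|v_i(B_j)-v_i(x_j)|=O(\sqrt{n\log n})$ for all $i,j$;
\item[(2)] $p_j\le p'_j\le p_j+O(n\log n)$ for all $j$;
\item[(3)] the pairs $(B_j,p'_j)$ can be assigned to the agents so that the outcome is EF.
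\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:buffer} with $V_{ij}=v_i(x_j)+p_j$ and $K=C\Lambda$, where $C$ is a large integer constant. Then apply Lemma~\ref{lem:round} with the bundles as slots and $z_{ej}=x_j(e)$. The vector $y_{ej}\in\mathbb R^{n\times n}$ has entry $v_i(e)/\bar r_{ij}$ in position $(i,j)$ for each $i$, and is zero elsewhere. By \eqref{eq:cap}, its norm is at most $\sqrt3/K$. For large $C$ we obtain bundles with
\[
|v_i(B_j)-v_i(x_j)|\le\bar r_{ij}/2\qquad\text{for all }i,j.
\]
This proves (1). It also shows that $r'_{ij}=u_i-v_i(B_j)-p_j-t_j$ lies in $[r_{ij}/2,\,3r_{ij}/2]$.

Take a maximum-weight matching, not required to be perfect, between agents and bundles with weights $2L-r'_{ij}$. Write the optimal dual variables as $a_i\ge0$ and $2L-b_j\ge0$. By linear programming duality, $b_j-a_i\le r'_{ij}$ for all $i,j$, with equality on matched pairs. Moreover, $a_i=0$ for unmatched agents, and $b_j=2L$ for unmatched bundles.

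Suppose that some bundle is unmatched, and let $\lambda\in(0,2L)$. Every agent with $a_i>\lambda$ is matched to a bundle with $b_j=a_i+r'_{ij}>\lambda$. The unmatched bundle also has $b_j>\lambda$. Thus $|\{j:b_j>\lambda\}|>|\{i:a_i>\lambda\}|$ for every such $\lambda$, contradicting Lemma~\ref{lem:buffer}(b).

Hence the matching is perfect, and $0<b_j\le2L$ for all $j$. Set $p'_j=p_j+t_j+b_j$. Then (2) holds, since $t_j+b_j\le3L=O(n\log n)$. Finally,
\[
v_i(B_j)+p'_j=u_i-r'_{ij}+b_j\le u_i+a_i ,
\]
with equality when $i$ is matched to $j$. This proves (3).
\end{proof}

The subsidy is optimal up to a factor $O(\log n)$. Indeed, suppose that an EF outcome $(\bA,\bp')$ reassigns bundles $B_j$ with $|v_j(B_j)-v_j(x_j)|=o(n)$. Summing over $j$ the inequality that agent $j$ does not envy the holder of $B_j$ gives $\USW(\bA)\ge\sum_jv_j(B_j)\ge\USW(\bx)-o(n^2)$. On the instance of Theorem~\ref{thm:lower}, the subsidy is then $\Omega(n^2)$.

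Theorem~\ref{thm:money} gives a bound for EF and approximate EQ that adapts to the instance. Let $S^*$ be the least subsidy of a fractional outcome that is both EF and EQ. Such an outcome exists: give each item to an agent who values it most, and equalize the utilities by payments \cite{aziz,wangwei}. Clearly, $S^*$ is at most the least subsidy of an integral EF and EQ outcome.

\begin{corollary}\label{cor:efeq}
For additive valuations with item values in $[-1,1]$, one can find in expected polynomial time an EF outcome with subsidy at most $S^*+O(n^2\log n)$ in which any two utilities differ by $O(n\log n)$.
\end{corollary}

\begin{proof}
Compute a fractional outcome attaining $S^*$ by linear programming, and apply Theorem~\ref{thm:money}. Agent $i$ obtains utility $\max_j(v_i(B_j)+p'_j)$. This is within $O(n\log n)$ of $\max_j(v_i(x_j)+p_j)$, which is the common fractional utility.
\end{proof}

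\section{Constant Subsidy per Agent with Efficiency}

We now consider goods. A uniform mixture of all goods acts like money, because every agent values it in proportion to her total. We use such a mixture to pay almost all of the subsidy in Theorem~\ref{thm:money}.

\subsection{Replacing Money by Goods}

The algorithm has three steps. It first rounds most of $\bx$ into $n$ main bundles, and rounds the rest into one queue of reserve goods for each bundle. It then enlarges bundles that nobody holds, using their queues, until every agent holds a bundle. Finally, it distributes the unused goods by Lemma~\ref{lem:known}. The buffers guarantee that no queue runs out.

\begin{theorem}\label{thm:goods}
There is an absolute constant $C_1$ for which the following holds. Consider additive valuations with item values in $[0,1]$ and $T=\min_iv_i(M)>0$, and let
\[
\theta=C_1\,n^2\ln^{5/2}(2n)/T.
\]
Let $\bx$ be a fractional allocation with envy at most two, for example an EF one. In expected polynomial time, one can find an allocation $\bA$ such that:
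\begin{enumerate}
\item[(1)] $v_i(A_i)\ge(1-\theta)\,v_i(x_i)$ for every $i$;
\item[(2)] for some permutation $\pi$, $|v_i(A_{\pi(j)})-v_i(x_j)|\le\theta\,v_i(M)$ for all $i,j$;
\item[(3)] $\bA$ has whichever one of the following properties is requested: it is EF1, or it is EF with payments of at most two per agent.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\theta\ge1$, then (1) and (2) are trivial, and Lemma~\ref{lem:known} gives (3). Assume $\theta<1$. Let $K=C\lceil\ln2n\rceil^2$ for a large integer constant $C$, and let $L=5nK\Lambda$. Let $H$ be the least power of two with $H\ge3L$, and put $\eta=nH/T$. We choose $C_1$ so that $2\eta\le\theta$.

Put $\rho_i=v_i(M)/T\ge1$ and $w_i=v_i/\rho_i$. Then $w_i(M)=T$, item values remain in $[0,1]$, and $\bx$ has envy at most two under the $w_i$. Apply Lemma~\ref{lem:buffer} to
\[
V_{ij}=(1-\eta)\min\{w_i(x_j),w_i(x_i)\},
\]
obtaining $t$, $u$ and $r$. Note that $V_{ij}\le(1-\eta)w_i(x_j)\le V_{ij}+2$. By \eqref{eq:cap}, we may assume $r_{ij}\ge16$.

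\textbf{Step 1: Main bundles and queues.} For each $j$, create a main slot $j$ and reserve slots $(j,1),\dots,(j,H)$. Good $e$ has probability $(1-\eta)x_j(e)$ for main slot $j$, and probability $1/T$ for each reserve slot. These probabilities sum to one. Each reserve slot has expected value one under every $w_i$.

We apply Lemma~\ref{lem:round} with coordinates $(i,j,0)$ and $(i,j,I)$, where $I$ ranges over the $2H-1$ dyadic subintervals of $[H]$. The vector of good $e$ for main slot $j$ has entry $w_i(e)/\bar r_{ij}$ at $(i,j,0)$ for each $i$. Its vector for slot $(j,s)$ has that entry at $(i,j,I)$ for each $i$ and each $I\ni s$. All other entries are zero. By \eqref{eq:cap}, the norms are at most $\sqrt{3(1+\log_2H)}/K$. The error in each coordinate is therefore $O(\log(nH)/K)$.

Every prefix of $[H]$ is a disjoint union of at most $1+\log_2H$ dyadic intervals, so its error is $O(\log^2(nH)/K)$. Since $\log(nH)=O(\log n+\log C)$, this is at most $1/8$ for large $C$. Thus, under $w_i$, main slot $j$ and every prefix of the reserve slots of $j$ have values within $\bar r_{ij}/8$ of their expectations.

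Let $B_j(s)$ consist of the goods in main slot $j$ and in the slots $(j,1),\dots,(j,s)$. Then
\begin{equation}\label{eq:prefix}
\big|w_i(B_j(s))-(1-\eta)w_i(x_j)-s\big|\le r_{ij}/4\qquad(0\le s\le H).
\end{equation}
Queue $j$ lists the goods of the reserve slots of $j$ in the order of their slots. To \textit{feed} bundle $j$ is to move the next good of this queue into it.

\textbf{Step 2: Matching agents to bundles.} We maintain bundles $B_j$, a partial matching between agents and bundles, and a nondecreasing \textit{target} $\alpha_i$ for each agent. Initially $B_j=B_j(0)$, $\alpha_i=u_i$, and the matching is empty. By \eqref{eq:prefix},
\begin{equation}\label{eq:start}
w_i(B_j(0))\le V_{ij}+2+r_{ij}/4\le u_i .
\end{equation}
Both procedures below change bundles only by feeding, and they preserve three invariants.
\begin{enumerate}
\item[(I1)] $w_i(B_j)\le\alpha_i+1$ for all $i,j$.
\item[(I2)] If $i$ is matched to $j$, then $\alpha_i\le w_i(B_j)+1$.
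\item[(I3)] If $i$ is unmatched, then $\alpha_i=u_i$.
\end{enumerate}

\textit{We claim that, under these invariants, every unmatched bundle has a nonempty queue.} Let $s_j$ be the largest $s\le H$ with $B_j(s)\subseteq B_j$. Put $b_j=s_j-t_j$ and $a_i=\alpha_i-u_i$. The bundle $B_j$ lies between $B_j(s_j)$ and $B_j(\min\{s_j+1,H\})$, and $V_{ij}+s_j=u_i-r_{ij}+b_j$. Hence \eqref{eq:prefix} gives
\[
\big|w_i(B_j)-(u_i-r_{ij}+b_j)\big|\le r_{ij}/4+3\le r_{ij}/2-1 .
\]
With (I1), this yields $b_j-a_i\le3r_{ij}/2$ for all $i,j$. With (I2), it yields $b_j\ge a_i+r_{ij}/2$ for matched pairs. By (I3), for any $\lambda>0$, every agent with $a_i>\lambda$ is therefore matched to a bundle with $b_j>\lambda$. An unmatched bundle with an empty queue would have $b_j=H-t_j\ge2L$. Then $|\{j:b_j>\lambda\}|>|\{i:a_i>\lambda\}|$ for all $\lambda\in(0,2L)$, contradicting Lemma~\ref{lem:buffer}(b). This proves the claim.

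\textbf{Case 1: EF1 is requested.} While some bundle $j$ is unmatched, do the following. If an agent $i$ has $w_i(B_j)>\alpha_i$, match her to $j$, release her previous bundle if she has one, and set $\alpha_i=w_i(B_j)$. Otherwise, feed $j$.

Matched bundles do not change, so each matched agent values her bundle at exactly $\alpha_i$. Matched agents stay matched. This gives (I2) and (I3). A bundle that has never been fed is worth at most $\alpha_i$ to every agent $i$, by \eqref{eq:start}. Any other bundle has this property once its last good is removed. This gives (I1), and it shows that the partial allocation is EF1 when the matching becomes perfect.

By the claim, every requested feeding is possible. There are at most $m$ feedings. Each other step strictly raises some $\alpha_i$ to one of at most $m+n$ values. The procedure therefore stops after polynomially many steps.

\textbf{Case 2: EF with payments is requested.} We also maintain payments $q_j\in[0,1]$, initially zero, such that
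\begin{equation}\label{eq:dual}
v_i(B_j)+q_j\le\rho_i\alpha_i\quad\text{for all }i,j,\quad\text{with equality for matched pairs}.
\end{equation}
This holds initially by \eqref{eq:start}. It implies (I1) and (I2), because $\rho_i\ge1$. Call a pair \textit{tight} if equality holds for it.

Choose an unmatched bundle as the root. Let $X$ and $Y$ be the sets of agents and bundles reachable from the root, where we may move from a bundle to any agent tight with it, and from an agent to her matched bundle. Repeatedly perform the first applicable operation, updating $X$ and $Y$ each time.
\begin{enumerate}
\item[(i)] If $X$ contains an unmatched agent, augment the matching along a path to her. Stop if the matching is perfect, and otherwise choose a new root.
\item[(ii)] If some $j\in Y$ has $q_j=1$, shift the matching along a path from the root to $j$, so that $j$ is unmatched. Make $j$ the root, feed it, and set $q_j=0$.
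\item[(iii)] Otherwise, raise $q_j$ for $j\in Y$ and $\rho_i\alpha_i$ for $i\in X$ at the same rate, until a payment in $Y$ reaches one or a new pair becomes tight.
\end{enumerate}

The changes to the matching use only tight pairs and leave matched agents matched. The feeding in (ii) is possible by the claim, applied just after the shift. It preserves \eqref{eq:dual}, because an unmatched bundle gains a good worth at most one and loses a dollar. In (iii), all agents of $X$ are matched, and a matched agent lies in $X$ exactly when her bundle lies in $Y$. Also, no agent outside $X$ is tight with a bundle of $Y$. So \eqref{eq:dual} and (I3) are preserved.

There are at most $n$ operations of type (i) and $m$ of type (ii). After an operation of type (iii), either $X$ grows or one of the other operations applies. The procedure therefore stops after $O(n(m+n))$ operations. By \eqref{eq:dual}, the resulting partial outcome is EF with payments at most one.

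\textbf{Step 3: The unused goods.} In Case 1, complete the allocation by Lemma~\ref{lem:known}(1). In Case 2, allocate the unused goods by Lemma~\ref{lem:known}(2), and give each agent both of her bundles and both of her payments. By additivity, this outcome is EF with payments at most two. This proves (3).

At the end of Step 2, agent $i$ values her bundle under $w_i$ at least at
\[
\alpha_i-1\ge u_i-1=V_{ii}+t_i+r_{ii}-1\ge(1-\eta)w_i(x_i).
\]
Step 3 does not lower this value, which proves (1).

Each final bundle consists of one set $B_j(0)$ and some reserve goods. Call it $A_{\pi(j)}$. By Step 1, $w_i(B_j(0))$ is within $K\sqrt n/8$ of $(1-\eta)w_i(x_j)$, and the whole reserve is worth at most $n(H+K\sqrt n/8)$. Since $0\le\eta w_i(x_j)\le nH$ and $K\sqrt n\le H$, we get
\[
|w_i(A_{\pi(j)})-w_i(x_j)|\le2nH\le\theta T.
\]
Multiplying by $\rho_i$ proves (2).
\end{proof}

The loss in (1) is optimal up to the polylogarithmic factor. On the instances of Theorem~\ref{thm:lower}, every EF1 allocation, and every EF outcome with subsidy $o(n^2)$, loses $\Omega(n^2)$ out of a welfare of at most $3T$. Some agent therefore loses an $\Omega(n^2/T)$ fraction of her value.

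\subsection{Fairness with Efficiency Guarantees}

Theorem~\ref{thm:goods} allows us to optimize over fractional allocations and round afterwards. We begin with EF1.

\begin{corollary}\label{cor:ef1}
Suppose that the valuations are additive, with $v_i(M)>0$ and $0\le v_i(e)\le\delta\,v_i(M)$ for all $i,e$. In expected polynomial time, one can find an EF1 allocation whose utilitarian welfare is at least $1-O(\delta n^2\log^{5/2}n)$ times that of every EF1 allocation and of every EF fractional allocation.
\end{corollary}

\begin{proof}
Rescale each valuation to have total $1/\delta$, so that item values are at most one. Every EF1 allocation and every EF fractional allocation then has envy at most one. By linear programming, maximize the original utilitarian welfare over all fractional allocations whose rescaled envy is at most one. Apply Theorem~\ref{thm:goods} with $T=1/\delta$. Both EF1 and guarantee (1) are unaffected by the rescaling.
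\end{proof}

We next return to the question of what efficiency a small subsidy permits. The outcomes below have total subsidy $O(n)$, and $n-1$ is already necessary for a single good valued at one by everybody.

\begin{corollary}\label{cor:two}
For goods, and with $\theta$ as in Theorem~\ref{thm:goods}, one can find in expected polynomial time an EF outcome with payments of at most two per agent that satisfies any one of the following.
\begin{enumerate}
\item[(1)] Its Nash welfare is at least $1-\theta$ times the maximum over all fractional allocations.
\item[(2)] Its utilitarian welfare is at least $1-\theta$ times the maximum over all EF outcomes with payments of at most two per agent.
\item[(3)] If the valuations are normalized and $U^*$ is the largest common value of an EF and EQ fractional allocation, then $(1-\theta)U^*\le v_i(A_i)\le U^*+O(n^2\log^{5/2}n)$ for every $i$.
\end{enumerate}
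\end{corollary}

\begin{proof}
In each case we apply Theorem~\ref{thm:goods} to a suitable $\bx$. For (1), take a fractional allocation of maximum Nash welfare. It is a competitive equilibrium from equal incomes, so it is EF \cite{varian} and computable in polynomial time \cite{dpsv}.

For (2), maximize the utilitarian welfare over fractional allocations with envy at most two. These include all allocations that are EF with payments of at most two.

For (3), the equal split is EF and EQ, so a linear program gives an allocation $\bx$ attaining $U^*$. The lower bound is Theorem~\ref{thm:goods}(1). The upper bound follows from Theorem~\ref{thm:goods}(2), because $v_i(x_j)\le U^*$ for all $j$.
\end{proof}

\section{Conclusion and Future Work}

For additive valuations with bounded item values, we determined up to polylogarithmic factors what it costs to round an envy-free fractional allocation fairly. The cost is a subsidy of order $n^2$ or, for goods, a relative loss of order $n^2/T$. One direction for future work is to remove the logarithmic factors, and to decide whether one dollar per agent can replace two in Theorem~\ref{thm:goods}. Another is to extend that theorem to chores and mixed items. Finally, the equitability in Corollaries~\ref{cor:efeq} and~\ref{cor:two} is approximate, and we have not shown that those error terms are optimal.

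\begin{thebibliography}{99}

\bibitem{aziz} H.~Aziz. Achieving envy-freeness and equitability with monetary transfers. In \emph{AAAI}, 2021.

\bibitem{banaszczyk} W.~Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. \emph{Random Structures \& Algorithms}, 12(4), 1998.

\bibitem{gswalk} N.~Bansal, D.~Dadush, S.~Garg, and S.~Lovett. The Gram--Schmidt walk: A cure for the Banaszczyk blues. In \emph{STOC}, 2018.

\bibitem{proximity} S.~Barman and S.~K. Krishnamurthy. On the proximity of markets with integral equilibria. In \emph{AAAI}, 2019.

\bibitem{bss} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 41(6), 2012.

\bibitem{brustle} J.~Brustle, J.~Dippel, V.~V. Narayan, M.~Suzuki, and A.~Vetta. One dollar each eliminates envy. In \emph{EC}, 2020.

\bibitem{bu} X.~Bu, Z.~Li, S.~Liu, J.~Song, and B.~Tao. Approximability landscape of welfare maximization within fair allocations. In \emph{EC}, 2025.

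\bibitem{budish} E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6), 2011.

\bibitem{nash} I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang. The unreasonable fairness of maximum Nash welfare. \emph{ACM Transactions on Economics and Computation}, 7(3), 2019.

\bibitem{charity} B.~R. Chaudhury, T.~Kavitha, K.~Mehlhorn, and A.~Sgouritsa. A little charity guarantees almost envy-freeness. \emph{SIAM Journal on Computing}, 50(4), 2021.

\bibitem{dpsv} N.~R. Devanur, C.~H. Papadimitriou, A.~Saberi, and V.~V. Vazirani. Market equilibrium via a primal--dual algorithm for a convex program. \emph{Journal of the ACM}, 55(5), 2008.

\bibitem{queries} M.~Dupr\'e la Tour and A.~Igarashi. Computing EF1 allocations with few value queries. arXiv:2611.22376.

\bibitem{logarithmic} M.~Dupr\'e la Tour, S.~Mackenzie, and M.~Suzuki. Logarithmic subsidies suffice for envy-freeness with monotone valuations. arXiv:2612.40813.

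\bibitem{subquadratic} M.~Dupr\'e la Tour and M.~Suzuki. Subquadratic subsidies for nonnegative or nonpositive valuations. arXiv:2609.08272.

\bibitem{halpern} D.~Halpern and N.~Shah. Fair division with subsidy. In \emph{SAGT}, 2019.

\bibitem{hosseini} H.~Hosseini, S.~Pathak, L.~Xia, and C.~Zhang. Simultaneous envy and equitability guarantees. arXiv:2608.26410.

\bibitem{kawase} Y.~Kawase, K.~Makino, H.~Sumita, A.~Tamura, and M.~Yokoo. Towards optimal subsidy bounds for envy-freeable allocations. In \emph{AAAI}, 2024.

\bibitem{kuhn} H.~W. Kuhn. The Hungarian method for the assignment problem. \emph{Naval Research Logistics Quarterly}, 2, 1955.

\bibitem{lipton} R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi. On approximately fair allocations of indivisible goods. In \emph{EC}, 2004.

\bibitem{lsv} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi. Discrepancy of set-systems and matrices. \emph{European Journal of Combinatorics}, 7(2), 1986.

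\bibitem{lu} X.~Lu, S.~Mackenzie, and M.~Suzuki. Optimal subsidy bounds for goods and chores: One dollar each suffices. arXiv:2607.10089.

\bibitem{meka} P.~Manurangsi and R.~Meka. Tight lower bound for multicolor discrepancy. In \emph{SOSA}, 2026.

\bibitem{groups} P.~Manurangsi and W.~Suksompong. Almost envy-freeness for groups: Improved bounds via discrepancy theory. \emph{Theoretical Computer Science}, 930, 2022.

\bibitem{narayan} V.~V. Narayan, M.~Suzuki, and A.~Vetta. Two birds with one stone: Fairness and welfare via transfers. In \emph{SAGT}, 2021.

\bibitem{pesenti} L.~Pesenti and A.~Vladu. Discrepancy minimization via regularization. In \emph{SODA}, 2023.

\bibitem{varian} H.~R. Varian. Equity, envy, and efficiency. \emph{Journal of Economic Theory}, 9(1), 1974.

\bibitem{wangwei} Y.~Wang and T.~Wei. Achieving equitability with subsidy. arXiv:2505.23251.

\end{thebibliography}

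\end{document}
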